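\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\IF}{\mathbf{1}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The Spectral Norm Risk of Multitask Quantile Regression\\ with Lipschitz Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multitask quantile regression with $n$ observations, $p$ covariates, $m$ responses and at most $r$ factors is studied in spectral norm, which governs the recovery of the factors and of their number. The design and the quantile level are fixed, the responses are independent, the quantiles are bounded, and the densities are Lipschitz and locally bounded below. For every design with comparable leverages and $m=O(p)$, the minimax error is shown to be $\sqrt{(p+m)/n}\,(1+\sqrt{rp/n})$ up to a factor $(nm)^{o(1)}$. For designs of group indicators the restriction on $m$ is not needed. Mean regression has the rate $\sqrt{(p+m)/n}$ at every rank, so the two problems separate at $rp\approx n$. The lower bound comes from a result that holds for an arbitrary design: each conditional quantile can be moved, undetectably, by nearly its leverage. The upper bound is attained by one pass of bias correction applied to an approximate nuclear norm estimator. For a single response, the same tools characterize the designs on which every contrast can be estimated at the rate $n^{-1/2+o(1)}$.
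\end{abstract}

\noindent{\bf KEY WORDS:} Factor model; quantile regression; minimax lower bound; spectral norm; leverage; bias correction.\\
\noindent{\bf JEL:} C13, C14, C21, C38.

\section{Introduction}

Risk measures such as value-at-risk are conditional quantiles, and they are often required for many responses with common predictors. Chao, H\"ardle and Yuan (2021) pool such responses through factors that may change with the quantile level $\tau$. At a given level, their model says that the $\tau$-quantile of $Y_{ij}$ is
\begin{align}
q_{ij}=X_i^\top\Gamma_{*j},\qquad i\le n,\quad j\le m,\qquad \Gamma\in\R^{p\times m},\quad \rank(\Gamma)\le r. \label{eq:model}
\end{align}
The left singular vectors of $\Gamma$ define the factors, and the right singular vectors are the loadings. They bound the Frobenius error of an approximate nuclear norm estimator by $\sqrt{r(p+m)/n}$, up to logarithms. They conjecture that this is optimal, because quantile regression and mean regression usually have the same rates. Their bounds for singular values, factors and loadings are deduced from the Frobenius bound.

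For these objects, however, the natural measure of error is the spectral norm. In mean regression with independent sub-Gaussian errors, least squares has spectral error $\sqrt{(p+m)/n}$ whatever the rank, and any factor stronger than this is detected (Bunea, She and Wegkamp, 2011). The Frobenius bound is larger by a factor $\sqrt r$. One is led to ask: \emph{can quantile factors be recovered as accurately as mean factors?}

This paper shows that the answer depends on $rp/n$. We take a fixed design, independent responses, bounded quantiles, and Lipschitz densities that are locally bounded below. If the leverages are all of order $p/n$ and $m=O(p)$, the minimax spectral error is
\begin{align}
\nu_r=\sqrt{\frac{p+m}{n}}\,\Big(1+\sqrt{\frac{rp}{n}}\Big) \label{eq:rate}
\end{align}
up to a factor $(nm)^{o(1)}$. When such a design consists of group indicators, this holds for all $m$ (Theorem \ref{thm:main}). Thus the factor $\sqrt r$ can be removed when $rp\le n$, whereas no procedure can remove any fixed power of $nm$ from it when $p$ is proportional to $n$. For $m=O(p)$ and ranks roughly between $n/p$ and $(n/p)^2$, the rate $\nu_r$ is also the strength that the factors must have for their number to be determined (Theorem \ref{thm:factor}).

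The lower bound does not rely on a specially chosen design. Theorem \ref{thm:hide} states that in \emph{any} linear design, every conditional quantile can be shifted by nearly its leverage while the law of the data, averaged over the coefficients, stays almost the same. The errors in the construction are close to Gaussian. In the other direction, Theorem \ref{thm:debias} turns an independent pilot into an estimator whose bias is, up to logarithms, at most the pilot's error times the square root of the largest leverage. For one response, the two theorems give a condition on the design that is necessary and sufficient for all contrasts to be estimable at the rate $n^{-1/2+o(1)}$ (Theorem \ref{thm:contrast}). With comparable leverages the condition is $p\le n^{1/2+o(1)}$.

Rates for low rank quantile models in average squared error are given by Ando and Bai (2020), Chen, Dolado and Gonzalo (2021) and Belloni et al.\ (2023), and Liu (2026) proves a minimax bound of this type. For a single response with many regressors, He and Shao (2000), Belloni et al.\ (2019) and He et al.\ (2023) give growth conditions under which particular estimators are asymptotically normal. Biases of order $p/n$ are familiar from robust regression (Mammen, 1989). Related biases limit the averaging of quantile regressions (Volgushev, Chao and Cheng, 2019) and arise in panels with fixed effects (Galvao, Gu and Volgushev, 2020), where Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) correct the leading term. These results describe the bias of given estimators. Our lower bounds show that, uniformly over Lipschitz densities, no correction can gain a power of the sample size. Second order terms are known to be unavoidable in other functional estimation problems (Robins et al., 2009; Koltchinskii and Zhilova, 2021). We know of no published version of \eqref{eq:rate}, or of a lower bound of this kind that holds design by design.

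The paper proceeds as follows. Section \ref{sec:est} defines the estimators, Section \ref{sec:theory} states the results, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\medskip
\noindent\textbf{Notations.} The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. For vectors $\|\cdot\|$ is the Euclidean norm. The $k$th singular value is $\sigma_k(\cdot)$. The design $\Xb=[X_1\,\dots\,X_n]^\top$ has rank $p$ and is whitened so that $\Xb^\top\Xb=nI_p$. We write
\[
x_i=X_i/\sqrt n,\qquad \Theta=\sqrt n\,\Gamma,\qquad \ell_i=\|x_i\|^2,\qquad N=nm,\qquad L=\log N .
\]
Hence $\sum_ix_ix_i^\top=I_p$, $q_{ij}=x_i^\top\Theta_{*j}$, and $\ell_i\le1$ is the $i$th leverage. Let $\ell_{\max}=\max_i\ell_i$. The check function is $\rho_\tau(u)=u(\tau-\IF\{u\le0\})$. The standard normal density is $\phi$, and $\phi_\tau$ is its translate with $\tau$-quantile zero.

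\section{Bias Correction and Estimation}\label{sec:est}

Section \ref{sec:debias} treats one response. Section \ref{sec:coef} combines this step with a nuclear norm pilot, and Section \ref{sec:fac} extracts the factors. Powers of $L$ are chosen to keep the proofs short.

\subsection{Correcting a Pilot}\label{sec:debias}

The inputs are the pairs $(x_i,Y_i)$, pilot values $\tilde q_i\in[-1,1]$, and a bound $\bar f\ge1$ on the densities. Rows with $x_i=0$ are dropped. Set $h_i=L^3\sqrt{\ell_i}$, $\cH=\{i:h_i>1\}$ and $T=\lceil L^2\rceil$.

\begin{description}
\item[Step 1.] For $i\notin\cH$, let $V_i(z)$ equal $\IF\{Y_i\le z\}$ when $|z-\tilde q_i|\ge h_i$, and interpolate it linearly on $[\tilde q_i-h_i,\tilde q_i+h_i]$. Put
\[
S_i(z)=V_i(z)-V_i(\tilde q_i)+\IF\{Y_i\le\tilde q_i\}\in[-\tfrac12,\tfrac32].
\]
\item[Step 2.] Let $[z]$ be $z$ truncated to $[-2,2]$. For $i\notin\cH$, the score at $z$ is
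\[
\psi_i(z)=2(B_i+W_i)-\tfrac12-\tau+z-[z],
\]
where $B_i$ is drawn as Bernoulli with parameter $S_i([z])/2+1/4$, and $W_i$ is an independent draw from the Laplace density $e^{-|w|}/2$. For $i\in\cH$, put $\psi_i(z)=z-\tilde q_i$.
\item[Step 3.] Split the indices outside $\cH$ into folds $I_1,\dots,I_T$ such that, with $w_{ti}=T\IF\{i\in I_t\}+\IF\{i\in\cH\}$,
\begin{align}
\tfrac12I_p\preceq\sum_iw_{ti}x_ix_i^\top\preceq7I_p\qquad\text{for all }t. \label{eq:folds}
\end{align}
Start from $\theta_0=0$, iterate
\begin{align}
\theta_t=\theta_{t-1}-\frac1{20\bar f}\sum_iw_{ti}\,x_i\,\psi_i(x_i^\top\theta_{t-1}), \label{eq:iter}
\end{align}
and return $\hat\theta=\theta_T$.
\end{description}

Step 1 makes the mean score exactly linear near the pilot. Where the pilot is accurate, the noise in the iterates then produces almost no bias. Step 2 makes the iterates, in distribution, Lipschitz functions of independent variables. For large $N$ a uniformly random split satisfies \eqref{eq:folds} with high probability, by Lemma \ref{lem:aux}(a), since $T\ell_i\le L^{-2}$ outside $\cH$. We fix one such split, which depends only on the design. On a subsample with Gram matrix $\Sigma=\sum x_ix_i^\top$, the procedure is run with $\Sigma^{-1/2}x_i$ and the output is multiplied by $\Sigma^{-1/2}$.

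\subsection{Coefficient Matrix}\label{sec:coef}

If $\ell_{\max}\le L^{-2}$, fix a split of the rows into $J_0$ and $J_1$ with both Gram matrices at least $I_p/4$. A random split again suffices. Otherwise let $J_0$ contain all rows. With $\lambda=L\sqrt{p+m}$, let $\tilde\Theta$ be any feasible point whose objective value is within $\lambda^2$ of
\begin{align}
\min\Big\{\sum_{i\in J_0}\sum_{j\le m}\rho_\tau(Y_{ij}-x_i^\top S_{*j})+\lambda\|S\|_*\ :\ \max_{i\le n,\,j\le m}|x_i^\top S_{*j}|\le1\Big\}, \label{eq:pilot}
\end{align}
computed from the responses in $J_0$ alone. This is the approximate estimator of Chao, H\"ardle and Yuan (2021), with a bound on the fitted values.

If $\ell_{\max}>L^{-2}$, set $\hat\Theta=\tilde\Theta$. Otherwise obtain $\hat\Theta_{*j}$ by applying Section \ref{sec:debias} to response $j$ on $J_1$, with pilot values $x_i^\top\tilde\Theta_{*j}$ and independent randomization for each $j$. The estimator is $\hat\Gamma=\hat\Theta/\sqrt n$. It does not use $r$.

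\subsection{Number of Factors, Factors and Loadings}\label{sec:fac}

Given an upper bound $r$ on the rank, let $\hat r$ be the number of singular values of $\hat\Gamma$ above $L^{11}\nu_r$. Let $P_\Phi$ and $P_\Psi$ be the projections on the column space and the row space of $\Gamma$, that is, on the factor space and the loading space. They are estimated by the projections $\hat P_\Phi$ and $\hat P_\Psi$ on the leading $\hat r$ left and right singular vectors of $\hat\Gamma$.

\section{Theory}\label{sec:theory}

Fix $\tau\in(0,1)$ and constants $\bar f,\bar f',c_0\ge1$ and $0<\underline f<\min_{|u|\le3}\phi_\tau(u)$. These ranges ensure that the model contains a neighborhood of Gaussian errors. We use the following conditions.
\begin{itemize}
\item[(A1)] (Sampling) The design is fixed. The $Y_{ij}$ are independent, $\P(Y_{ij}\le q_{ij})=\tau$ with $q_{ij}$ as in \eqref{eq:model}, and $|q_{ij}|\le1$.
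\item[(A2)] (Densities) On $[-2,2]$, each $Y_{ij}$ has a density with values in $[\underline f,\bar f]$ and Lipschitz constant at most $\bar f'$.
\item[(A3)] (Comparable leverages) $p/(c_0n)\le\ell_i\le c_0p/n$ for all $i$.
\end{itemize}
For $1\le r\le p\wedge m$, let $\cP_r$ be the set of laws satisfying (A1) and (A2). The densities may differ across $i$ and $j$, and no moments are required. Chao, H\"ardle and Yuan (2021) also assume Lipschitz densities, but they have a random design and no bound on the quantiles. Such a bound is usual in latent factor models (Chen, Dolado and Gonzalo, 2021). Condition (A3) is used only where stated. ``Large'' means larger than a number depending only on $\tau,\underline f,\bar f,\bar f',c_0$ and the fixed exponent $\eps\in(0,1)$. Estimators may be randomized.

\subsection{Two Results for an Arbitrary Design}

In this subsection there is one response, $N$ is any number with $N\ge n$, and $L=\log N$.

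\begin{theorem}[Undetectable shifts]\label{thm:hide}
Let $N$ be large. Let $x_1,\dots,x_n\in\R^p$ be any vectors with $\sum_ix_ix_i^\top\preceq I_p$, and let
\[
|b_i|\le N^{-\eps}\|x_i\|^2,\qquad i\le n.
\]
There are densities $g_i^0,g_i^1$, $i\le n$, with the following properties.
\begin{enumerate}
\item[(i)] Each of them has $\tau$-quantile zero and Fisher information for location at most $2$, and satisfies $\|g-\phi_\tau\|_\infty+\|g'-\phi_\tau'\|_\infty\le N^{-\eps/2}$.
\item[(ii)] If $\xi\sim\mathcal N(0,L^{-2}I_p)$, $e_i^0\sim g_i^0$ and $e_i^1\sim g_i^1$ are independent, then the laws of
\[
(x_i^\top\xi+e_i^0)_{i\le n}\qquad\text{and}\qquad(x_i^\top\xi+b_i+e_i^1)_{i\le n}
\]
are within $N^{-2}$ in total variation.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:hide}. With known error laws one can hide only shifts with $\|b\|=O(1)$. Under (A3), Theorem \ref{thm:hide} hides shifts of norm nearly $p/\sqrt n$.

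The quantile is moved by a rapid oscillation of the density, which uncertainty about $\xi$ smooths out. Damping of high frequencies by a Gaussian is the mechanism behind deconvolution lower bounds (Fan, 1991) and lattice smoothing (Micciancio and Regev, 2007). The difficulty here is that oscillations at linearly dependent design points can resonate and become visible. We let only a sparse random set of observations oscillate, show that this set splits into small, nearly orthogonal clusters, and choose the frequencies by Diophantine approximation. Each resonance within a cluster is then the same under both hypotheses.

\begin{theorem}[Bias correction]\label{thm:debias}
Let $N$ be large, $\sum_ix_ix_i^\top=I_p$, and let (A1) and (A2) hold for one response with $q_i=x_i^\top\theta$. For non-random pilot values, the output of Section \ref{sec:debias} satisfies
\begin{align}
\|\E\hat\theta-\theta\|&\le1+L^8\Big(\sum_i\ell_i\min\{\ell_i,(\tilde q_i-q_i)^2\}\Big)^{1/2},\label{eq:bias}\\
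\P\big(|a^\top(\hat\theta-\E\hat\theta)|>s\big)&\le Ce^{-cs/L}\qquad\text{for all }\|a\|=1,\ s>0,\label{eq:noise}
\end{align}
where $c,C>0$ depend only on $\underline f$ and $\bar f$.
\end{theorem}

The proof is in Section \ref{pf:debias}.

\subsection{Spectral Risk of the Coefficient Matrix}

\begin{theorem}\label{thm:main}
Let $n$ be large.
\begin{enumerate}
\item[(i)] For every design and every law in $\cP_r$, with probability at least $1-1/N$,
\[
\|\hat\Gamma-\Gamma\|\le L^{10}\sqrt{\frac{p+m}n}\,\big(1+\sqrt{r\ell_{\max}}\big).
\]
Under (A3) the right-hand side is at most $L^{11}\nu_r$.
\item[(ii)] For every design satisfying (A3) and every estimator $\check\Gamma$, there is a law in $\cP_r$ under which, with probability at least $1/3$,
\begin{align}
\|\check\Gamma-\Gamma\|\ge N^{-\eps}\Big(\sqrt{\frac{p+m}n}+\frac{p\sqrt r+r\sqrt m}{n}\Big). \label{eq:lower}
\end{align}
\item[(iii)] The right-hand side of \eqref{eq:lower} may be replaced by $N^{-\eps}\nu_r$ if, in addition, $m\le c_0p$, or $p\le c_0r$, or each $X_i$ has exactly one nonzero coordinate.
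\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:main}. The last case of (iii) covers group indicators and histogram sieves. It shows that $\nu_r$ is the worst case rate over designs satisfying (A3), for all $p\le n$, $m$ and $r$, provided $c_0\ge2$.

\begin{remark}[Source of the additional term]
When the second term in \eqref{eq:lower} exceeds the first by a power of $N$, the proof compares two priors. Under the first, all singular values of $\Gamma$ are at most $\sqrt{(p+m)/n}$. Under the second, one of them has nearly the size of the lower bound. Many weak factors therefore cannot be told apart from a configuration with one dominant factor. The term $p\sqrt r/n$ comes from loadings supported on $r$ responses, and the term $r\sqrt m/n$ from loadings spread over all of them.
\end{remark}

\subsection{Bounds for Factors and Their Number}

\begin{theorem}\label{thm:factor}
Let (A3) hold and let $n$ be large.
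\begin{enumerate}
\item[(i)] For a law in $\cP_r$ whose nonzero singular values are all at least $s>2L^{11}\nu_r$, with probability at least $1-1/N$,
\[
\hat r=\rank(\Gamma),\qquad\|\hat P_\Phi-P_\Phi\|\vee\|\hat P_\Psi-P_\Psi\|\le2L^{11}\nu_r/s .
\]
\end{enumerate}
Suppose further that $m\le c_0p$, $2r\le p\wedge m$ and $N^\eps n/p\le r\le(n/p)^2$.
\begin{enumerate}
\item[(ii)] Consider the laws in $\cP_{r+1}$ whose nonzero singular values all exceed $N^{-\eps}\nu_r$. Every test of $\rank(\Gamma)=r$ against $\rank(\Gamma)=r+1$ errs with probability at least $1/3$ under one of these laws.
\item[(iii)] Let $\nu_r\le s\le N^{-\eps}$. For every estimator $\check P$ there is a law in $\cP_r$ with $\sigma_r(\Gamma)\ge s$ under which $\|\check P-P_\Phi\|\ge N^{-\eps}\nu_r/s$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:factor}. For example, take $p=m=n^{3/4}$ and $r=n^{2/5}$. Mean factors can be counted once their singular values are of order $n^{-1/8}$. Quantile factors require $n^{-1/20+o(1)}$.

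\subsection{Designs That Allow the Parametric Rate}

Let $m=1$, so that $N=n$ and the rank condition is void. The normalized risk of the hardest contrast is
\[
\cR(\Xb)=\sup_{\|a\|=1}\ \inf_{\check\gamma}\ \sup_{\cP_1}\ \sqrt n\,\E|\check\gamma-a^\top\Gamma| .
\]
Its analogue in mean regression with variances at most one is at most one on every design. Define the value of a semidefinite program,
\[
\kappa(\Xb)=\min\Big\{\max_iw_i+\sum_iw_i\ell_i^2\ :\ w_i\ge0,\ \sum_iw_ix_ix_i^\top\succeq I_p\Big\}.
\]
It satisfies $1\le\kappa\le1+\sum_i\ell_i^2$. The weights allow observations of high leverage to be discarded when the others carry enough information.

\begin{theorem}\label{thm:contrast}
For large $n$ and every design,
\[
n^{-\eps}\sqrt{\kappa(\Xb)}\le\cR(\Xb)\le L^{10}\min\Big\{\kappa(\Xb)^2,\ 1+\Big(\sum_i\ell_i^2\Big)^{1/2}\Big\}.
\]
Hence, along any sequence of designs, $\cR(\Xb)=n^{o(1)}$ if and only if $\kappa(\Xb)=n^{o(1)}$. Under (A3), $\cR(\Xb)=(1+p/\sqrt n)\,n^{o(1)}$.
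\end{theorem}

The proof is in Section \ref{pf:contrast}.

\section{Conclusions and Future Works}\label{sec:conc}

With Lipschitz densities, the leverage of an observation limits how well its conditional quantile can be located, on every design. In a multitask model these small errors can align across responses. They are of lower order in Frobenius norm, but under the conditions of Theorem \ref{thm:main}(iii) they determine the spectral risk once $rp$ exceeds $n$.

Some questions remain. The bounds match only up to $N^{o(1)}$. When $m\gg p\gg r$ we have found the worst case over designs with comparable leverages, but not the rate for each such design. We have not determined the rate under incoherence conditions on the factors and loadings, for smoother densities, or for dependent responses.

\appendix
\section{Appendix}

Constants $c,C>0$ depend only on the fixed quantities listed in Section \ref{sec:theory}. A term is \emph{negligible} if it is $o(N^{-k})$ for every $k$, uniformly over everything else. Standard tools are collected in Section \ref{sec:aux}.

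\subsection{Proof of Theorem \ref{thm:hide}}\label{pf:hide}

If $x_i=0$ then $b_i=0$, and we take $g_i^0=g_i^1=\phi_\tau$. So assume $\ell_i=\|x_i\|^2>0$ for all $i$, and set
\[
u_i=x_i/\sqrt{\ell_i},\quad K=N^{\eps/18},\quad d=\lceil L\rceil,\quad\eta=K^{-6},\quad\alpha=K^{-13},\quad\pi_i=\alpha\ell_i .
\]
The first lemma chooses frequencies and phases.

\begin{lemma}\label{lem:freq}
There are $\omega_i\in[K,K^3]$ and $\varphi_i$ with $K^{-1}\le|\varphi_i|\le1$ such that, for all $k\in\{-1,0,1\}^n$ with at most $d$ nonzero entries,
\[
\sum_ik_i\varphi_i\ne0\quad\Longrightarrow\quad\Big\|\sum_ik_i\omega_iu_i\Big\|\ge K .
\]
\end{lemma}

\begin{proof}
Let $D=\lceil36/\eps\rceil$ and let $M$ be a $D\times p$ standard Gaussian matrix. Then $\P(\|Mu_i\|_\infty<1/K)\le K^{-D}\le N^{-2}$. On a given subspace of dimension at most $d$, the norm of $M$ exceeds $L^2$ with probability at most $e^{-L^4/8}$, by Lemma \ref{lem:aux}(d). There are at most $(N+1)^d$ subspaces spanned by at most $d$ of the $u_i$. We can therefore fix $M$ with norm at most $L^2$ on all of them and with $\|Mu_i\|_\infty\ge1/K$ for all $i$.

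Put $v_i=Mu_i/\|Mu_i\|_\infty$ and $Q=(2d)^D$. By Dirichlet's theorem on simultaneous approximation, there are an integer $t_i\in[1,Q]$ and $a_i\in\mathbb Z^D$ with
\[
\|t_iv_i-a_i\|_\infty\le1/(2d).
\]
Since $\|v_i\|_\infty=1$, we have $\|a_i\|_\infty=t_i$. Define
\[
\omega_i=\frac{2KL^2t_i}{\|Mu_i\|_\infty},\qquad\varphi_i=\sum_{h=1}^Da_{ih}(3Q)^{-h}.
\]
As $Q$ is bounded by a power of $L$, we get $K\le\omega_i\le2K^2L^2Q\le K^3$. The last nonzero digit of $a_i$ is not divisible by $3Q$, so $\varphi_i$ is a nonzero multiple of $(3Q)^{-D}$. Hence $1/K\le|\varphi_i|\le1$.

If $\sum k_i\varphi_i\ne0$, then $\sum k_ia_i$ is a nonzero integer vector, and so $\|\sum k_it_iv_i\|_\infty\ge1/2$. Therefore
\[
L^2\Big\|\sum k_i\omega_iu_i\Big\|\ge\Big\|M\sum k_i\omega_iu_i\Big\|=2KL^2\Big\|\sum k_it_iv_i\Big\|\ge KL^2.\qedhere
\]
\end{proof}

The second lemma shows that a sparse leverage sample is nearly block orthogonal. It uses the decoupling method for random submatrices (Bourgain and Tzafriri, 1987; Tropp, 2008).

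\begin{lemma}\label{lem:cluster}
Let $A$ contain each $i$ independently with probability $\pi_i$, and let $G=(u_i^\top u_j)_{i,j\le n}$. Except with negligible probability, $A$ has a partition into clusters of size at most $d$ for which the block diagonal part $G_A^\circ$ of $G_{AA}$ satisfies $\|G_{AA}-G_A^\circ\|\le K^{-5}$.
\end{lemma}

\begin{proof}
Join $i\ne j$ if $|G_{ij}|>\eta$, and take as clusters the components of the graph induced on $A$. Since $\sum_j\pi_ju_ju_j^\top\preceq\alpha I_p$,
\begin{align}
\sum_j\pi_jG_{ij}^2\le\alpha=\eta^2/K. \label{eq:row}
\end{align}
So the neighbors of any vertex have total $\pi$-weight at most $1/K$. A component with more than $d$ vertices contains a tree with $d$ edges. There are at most $4^d$ shapes of rooted trees with $d$ edges. Summing over the vertices from the leaves to the root, each shape has at most $NK^{-d}$ expected copies in $A$. The probability of a large component is thus at most $N(4/K)^d$, which is negligible.

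Let $H_{ij}=G_{ij}\IF\{|G_{ij}|\le\eta\}$, which has zero diagonal, and let $\Pi=\operatorname{diag}(\pi_i)$. We have $\|\Pi^{1/2}G\Pi^{1/2}\|\le\alpha$. The symmetric matrix $\Pi^{1/2}(G-H)\Pi^{1/2}$ is similar to $(G-H)\Pi$, whose absolute row sums are at most $\alpha/\eta$ by \eqref{eq:row}. Hence $\|\Pi^{1/2}H\Pi^{1/2}\|\le\eta$.

Let $A',A''$ be independent copies of $A$. By \eqref{eq:row}, the rows of $H\Pi^{1/2}$ have norm at most $\eta$. Apply Lemma \ref{lem:aux}(a) to the outer products of these rows, and also to each scalar sum $\sum_{i\in A'}H_{ij}^2$. Except with negligible probability,
\[
\|H_{A'*}\Pi^{1/2}\|^2\le(6+L^2)\eta^2,\qquad\max_j\|H_{A'j}\|^2\le(6+L^2)\eta^2 .
\]
Given such an $A'$, apply the same lemma to the outer products of the columns $H_{A'j}$, $j\in A''$. It gives $\|H_{A'A''}\|\le(6+L^2)\eta$, except with negligible probability.

Let $S$ be a uniform random subset of $\{1,\dots,n\}$. As $H$ has zero diagonal, $H_{AA}=4\E_SH_{A\cap S,A\setminus S}$, where submatrices are padded with zeros. For fixed $S$, the sets $A\cap S$ and $A\setminus S$ are independent and can be embedded in $A'$ and $A''$. All submatrices of $H$ have norm at most $N$. So $\E\big(\|H_{AA}\|-4(6+L^2)\eta\big)_+$ is negligible. By Markov's inequality, $\|H_{AA}\|\le5L^2\eta$ except with negligible probability.

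Finally, $G_{AA}-G_A^\circ$ equals $H_{AA}$ minus its block diagonal part. Its norm is at most $10L^2\eta\le K^{-5}$.
\end{proof}

\noindent\emph{Construction of the densities.} For amplitudes $|s_i|\le1/2$ define
\[
k_i^\pm(t)=\frac{\phi(t)\{1+s_i\cos(\omega_it\pm\varphi_i)\}}{c_i},\qquad
g_i^\pm(y)=(1-\pi_i)\phi_\tau(y)+\frac{\pi_i}{\sqrt{\ell_i}}\,k_i^\pm\Big(\frac y{\sqrt{\ell_i}}\Big).
\]
The normalizing constant $c_i=1+s_ie^{-\omega_i^2/2}\cos\varphi_i$ is the same for both signs. Since $\pi_i/\ell_i=\alpha$,
\[
\|g_i^\pm-\phi_\tau\|_\infty+\|(g_i^\pm)'-\phi_\tau'\|_\infty\le C\alpha\omega_i\le CK^{-10}.
\]
Also $|(\log k_i^\pm)'(t)|\le|t|+\omega_i$. By convexity, the Fisher information of $g_i^\pm$ is at most $1+C\alpha\omega_i^2\le2$.

Let $F_i^\pm$ be the distribution functions and $t_i^\pm$ the $\tau$-quantiles. These quantiles are continuous in $s_i$, and $|t_i^\pm|\le C\pi_i$. With $v=y/\sqrt{\ell_i}$, two integrations by parts give
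\[
F_i^+(y)-F_i^-(y)=-\frac{2\pi_is_i\sin\varphi_i}{c_i}\int_{-\infty}^v\phi(t)\sin(\omega_it)\,dt
=\frac{2\pi_is_i\sin\varphi_i}{c_i\omega_i}\big\{\phi(v)\cos(\omega_iv)+O(\omega_i^{-1})\big\}.
\]
At $y=t_i^-$ we have $|v|\le C\alpha$, so the term in braces is $\phi(0)+o(1)$. The left-hand side then equals $F_i^+(t_i^-)-F_i^+(t_i^+)$, and $0<g_i^+\le1$. It follows that $t_i^+-t_i^-$ has opposite signs at $s_i=\pm1/2$, with absolute value at least $c\pi_iK^{-4}\ge K^{-18}\ell_i=N^{-\eps}\ell_i$.

By the intermediate value theorem we can choose $s_i$ with $t_i^+-t_i^-=b_i$. Set $g_i^0=g_i^-(\cdot+t_i^-)$ and $g_i^1=g_i^+(\cdot+t_i^+)$. Since $N^{-\eps/2}=K^{-9}$, part (i) holds.

\medskip
\noindent\emph{Comparison of the laws.} Add $t_i^-$ to the $i$th coordinate of both vectors in (ii). They become $Y_i=x_i^\top\xi+e_i$, with $e_i\sim g_i^-$ for the first and $e_i\sim g_i^+$ for the second. Let $A$ be the set of $i$ for which $e_i$ is drawn from the second mixture component. It has the same law under both signs. So it suffices to compare the conditional laws given a set $A$ as in Lemma \ref{lem:cluster}.

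Consider the Gaussian reference model in which $e_i\sim\phi_\tau$ for $i\notin A$, and $e_i=\sqrt{\ell_i}z_i$ with $z_i\sim\mathcal N(0,1)$ for $i\in A$. Relative to it, the two conditional laws of $Y$ have densities
\begin{align}
\Lambda^\pm(Y)=\Big(\prod_{i\in A}c_i\Big)^{-1}\E\Big[\prod_{i\in A}\{1+s_i\cos(\omega_iz_i\pm\varphi_i)\}\ \Big|\ Y\Big], \label{eq:LR}
\end{align}
where the expectation is under the reference model. In that model, $\xi$ given $Y$ is Gaussian with precision
\[
L^2I_p+\sum_{i\notin A}x_ix_i^\top+\sum_{i\in A}u_iu_i^\top\preceq(L^2+d+2)I_p\preceq KI_p,
\]
because $\|G_{AA}\|\le d+1$. As $z_i=Y_i/\sqrt{\ell_i}-u_i^\top\xi$, the vector $z_A$ given $Y$ is Gaussian with covariance at least $G_{AA}/K$.

The value of \eqref{eq:LR} is unchanged if we add independent $\mathcal N(0,K^{-6})$ noise to each $z_i$ and replace $s_i$ inside the expectation by $s_i'=s_i\exp(\omega_i^2K^{-6}/2)$. Note that $|s_i'|\le\sqrt e/2<5/6$. The covariance is now at least
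\[
G_{AA}/K+K^{-6}I\succeq G_A^\circ/K .
\]
So the noisy vector can be written as $y_i+K^{-1/2}u_i^\top\zeta_{\mathcal C(i)}$. Here $\mathcal C(i)$ is the cluster of $i$, the $\zeta_{\mathcal C}\sim\mathcal N(0,I_p)$ are independent, and $y$ is an independent Gaussian vector whose law does not depend on the sign. Hence
\[
\Lambda^\pm(Y)=\Big(\prod_{i\in A}c_i\Big)^{-1}\E_y\prod_{\mathcal C}Z_{\mathcal C}^\pm(y),
\]
where $Z_{\mathcal C}^\pm(y)$ is the expectation over $\zeta_{\mathcal C}$ of the factors with $i\in\mathcal C$. Each factor is at least $1/6$, so $Z_{\mathcal C}^\pm\ge6^{-d}$. Expanding the cosines,
\[
Z_{\mathcal C}^\pm(y)=\sum_{k\in\{-1,0,1\}^{\mathcal C}}\ \prod_{i\in\mathcal C}\Big(\frac{s_i'}2\Big)^{|k_i|}\exp\Big\{\mathrm i\sum_ik_i(\omega_iy_i\pm\varphi_i)-\frac1{2K}\Big\|\sum_ik_i\omega_iu_i\Big\|^2\Big\}.
\]
Terms with $\sum k_i\varphi_i=0$ are the same for both signs. By Lemma \ref{lem:freq}, the other terms have total modulus at most $2^de^{-K/2}$. Thus
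\[
|Z_{\mathcal C}^+(y)/Z_{\mathcal C}^-(y)-1|\le2\cdot12^de^{-K/2}\qquad\text{for every }y.
\]
There are at most $N$ clusters, so $\sup_Y|\Lambda^+/\Lambda^--1|$ is negligible. This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:debias}}\label{pf:debias}

\noindent\emph{A Lipschitz representation.} Let $F_W$ and $f_W$ be the Laplace distribution function and density. If $B$ is Bernoulli$(\pi)$ and independent of $W$, then $B+W$ has distribution function $F_\pi(y)=(1-\pi)F_W(y)+\pi F_W(y-1)$ and density $f_\pi$. It has the law of $\mathcal T(W,\pi)$, where $\mathcal T(w,\pi)=F_\pi^{-1}(F_W(w))\in[w,w+1]$. Since $\log f_W$ is $1$-Lipschitz,
\[
\partial_w\mathcal T=\frac{f_W(w)}{f_\pi(\mathcal T)}\in(0,e],\qquad
\partial_\pi\mathcal T=\frac{F_W(\mathcal T)-F_W(\mathcal T-1)}{f_\pi(\mathcal T)}\in[e^{-1},e].
\]
Each $Y_i$ is used in at most one step. The iterates therefore keep their joint law if, for $i\notin\cH$, we replace $\psi_i(z)$ by
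\[
2\mathcal T\big(W_i,\ \tfrac12\E S_i([z])+\tfrac14\big)-\tfrac12-\tau+z-[z].
\]
On $[-2,2]$ the function $\E S_i$ has slopes in $[\underline f,\bar f]$. So, for every value of $W_i$, all scores have slopes in $[\underline f/e,e\bar f]$ on $\R$. They are $2e$-Lipschitz in $W_i$.

For fixed $W=(W_i)$, one step of \eqref{eq:iter} multiplies the difference of two inputs by
\[
I_p-(20\bar f)^{-1}\sum_iw_{ti}d_ix_ix_i^\top,\qquad d_i\in[\underline f/e,e\bar f].
\]
By \eqref{eq:folds} and $7e<20$, this matrix has norm at most $\varrho=1-\underline f/(40e\bar f)$. Again by \eqref{eq:folds}, step $t$ is $C\sqrt T$-Lipschitz in $(W_i)_{i\in I_t}$. The folds are disjoint, so the Cauchy--Schwarz inequality shows that each $\theta_t$ is Lipschitz in $W$ with constant $C\sqrt{T/(1-\varrho^2)}\le CL$. Lemma \ref{lem:aux}(b) now gives \eqref{eq:noise} for every $\theta_t$.

\medskip
\noindent\emph{The bias.} Write $\bar\theta_t=\E\theta_t$, $\mu_i(z)=\E\psi_i(z)$, $\zeta_{ti}=x_i^\top(\theta_{t-1}-\bar\theta_{t-1})$ and $\mu_{ti}(z)=\E\mu_i(z+\zeta_{ti})$. Then $\bar\theta_t$ follows \eqref{eq:iter} with $\mu_{ti}$ in place of $\psi_i$, and $\mu_{ti}$ obeys the same slope bounds. Therefore
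\begin{align}
\|\bar\theta_t-\theta\|\le\varrho\|\bar\theta_{t-1}-\theta\|+C\sqrt T\Big(\sum_i\mu_{ti}(q_i)^2\Big)^{1/2}. \label{eq:rec}
\end{align}
Put $\Delta_i=q_i-\tilde q_i$. We claim that, up to a negligible term,
\begin{align}
|\mu_{ti}(q_i)|\le Ch_i\min(h_i,|\Delta_i|). \label{eq:claim}
\end{align}
For $i\in\cH$ this holds because $\mu_{ti}(q_i)=\Delta_i$, $|\Delta_i|\le2$ and $h_i>1$. Now let $i\notin\cH$, let $F_i$ and $f_i$ be the distribution function and density of $Y_i$, and let $|\zeta|\le h_i/2$.

If $|\Delta_i|\le h_i/2$, then $q_i+\zeta$ lies in the interpolation window. With $d_i$ the average of $f_i$ over the window,
\[
\mu_i(q_i+\zeta)=F_i(\tilde q_i)+d_i(\Delta_i+\zeta)-F_i(q_i)=d_i\zeta+O(h_i|\Delta_i|).
\]
If $|\Delta_i|>h_i/2$, we use that interpolation changes $F_i$ by $O(h_i^2)$. With $d_i=f_i(q_i)$,
\[
\mu_i(q_i+\zeta)=F_i(q_i+\zeta)-F_i(q_i)+O(h_i^2)=d_i\zeta+O(h_i^2).
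\]
As $\mu_i$ is Lipschitz, in both cases and for all real $\zeta$,
\[
|\mu_i(q_i+\zeta)-d_i\zeta|\le Ch_i\min(h_i,|\Delta_i|)+C|\zeta|\IF\{|\zeta|>h_i/2\}.
\]
Take $\zeta=\zeta_{ti}$, which has mean zero. The expectation of the last term is negligible by \eqref{eq:noise}, because $h_i=L^3\|x_i\|$. This proves \eqref{eq:claim}.

Finally $\|\theta\|\le\sqrt N$, so $\varrho^T\|\theta\|$ is negligible. Summing \eqref{eq:rec} gives \eqref{eq:bias}, with $CL^7$ in place of $L^8$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

The pilot bound follows the usual argument for nuclear norm penalties (Negahban and Wainwright, 2011; Chao, H\"ardle and Yuan, 2021). We include it because our assumptions differ.

\begin{lemma}\label{lem:pilot}
Except with negligible probability, $\|\tilde\Theta-\Theta\|_{\rm F}\le CL\sqrt{r(p+m)}$.
\end{lemma}

\begin{proof}
Let $Q(\Delta)$ be the check loss in \eqref{eq:pilot} at $\Theta+\Delta$ minus its value at $\Theta$. If $\Theta+\Delta$ is feasible, then $\|\Delta\|_*\le2N$, and (A2) gives $\E Q(\Delta)\ge\underline f\|\Delta\|_{\rm F}^2/8$.

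Let $Z(R)=\sup_{\|\Delta\|_*\le R}\{\E Q(\Delta)-Q(\Delta)\}$, and let $\mathcal E$ be a matrix of independent signs. Symmetrization and contraction give
\[
\E Z(R)\le2R\,\E\Big\|\sum_{i\in J_0}x_i\mathcal E_{i*}\Big\|\le CR\sqrt{p+m}.
\]
The last step uses Hoeffding's inequality and nets of the two unit spheres. The $(i,j)$ summand of $Q(\Delta)$ is bounded by $|x_i^\top\Delta_{*j}|$, and the squares of these bounds sum to at most $R^2$. By Lemma \ref{lem:aux}(c), $Z(R)\le\lambda R/4$ for all powers of two $R\in[1,4N]$, except with negligible probability. On this event $\Delta=\tilde\Theta-\Theta$ satisfies
\[
\underline f\|\Delta\|_{\rm F}^2/8\le\tfrac\lambda2(\|\Delta\|_*+1)+\lambda(\|\Theta\|_*-\|\Theta+\Delta\|_*)+\lambda^2 .
\]
Put $\Delta''=(I-P_\Phi)\Delta(I-P_\Psi)$ and $\Delta'=\Delta-\Delta''$. Then $\|\Theta+\Delta''\|_*=\|\Theta\|_*+\|\Delta''\|_*$ and $\|\Delta'\|_*\le\sqrt{2r}\|\Delta\|_{\rm F}$. So the right-hand side is at most $\frac32\lambda\sqrt{2r}\|\Delta\|_{\rm F}+2\lambda^2$, and the claim follows.
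\end{proof}

\noindent\emph{Part (i).} If $\ell_{\max}>L^{-2}$, Lemma \ref{lem:pilot} suffices. Otherwise condition on a pilot satisfying that lemma. Whitening on $J_1$ multiplies leverages by at most $4$ and errors by at most $2$. By \eqref{eq:bias},
\[
\|\E\hat\Theta-\Theta\|_{\rm F}\le2\sqrt m+4L^8\sqrt{\ell_{\max}}\,\|\tilde\Theta-\Theta\|_{\rm F}\le2\sqrt m+CL^9\sqrt{r\ell_{\max}(p+m)} .
\]
The columns $Z_j$ of $\hat\Theta-\E\hat\Theta$ are independent. By \eqref{eq:noise}, $\E Z_jZ_j^\top\preceq CL^2I_p$, and $\max_j\|Z_j\|^2\le pL^6$ except with negligible probability. Apply Lemma \ref{lem:aux}(a) to $Z_jZ_j^\top\IF\{\|Z_j\|^2\le pL^6\}$. It gives $\|\hat\Theta-\E\hat\Theta\|^2\le CL^2m+L^8p$, except with negligible probability. Add the two bounds and divide by $\sqrt n$.

\medskip
\noindent\emph{Parts (ii) and (iii).} We work with $\Theta$. Since $\eps$ is arbitrary, it suffices to prove the bounds with $N^{-3\eps}$ in place of $N^{-\eps}$.

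\emph{The Gaussian term.} Let all errors have density $\phi_\tau$. The data are then equivalent to $\Theta$ plus a standard Gaussian matrix. Give the first column or the first row of $\Theta$, whichever is longer, independent $\mathcal N(0,L^{-2})$ entries, and set the other entries to zero. This prior lies in $\cP_1$ except with negligible probability. The posterior of these $p\vee m$ entries is Gaussian with covariance $(L^2+1)^{-1}I$. Every ball of radius $\sqrt{p+m}/L^3$ thus has posterior mass $o(1)$. So every estimator errs by at least $\sqrt{p+m}/L^3$, with probability at least $1/3$, under some law in $\cP_1$.

\emph{A hidden factor.} Let $U$ be a $p\times k$ matrix with orthonormal columns, let $m'\le m$ satisfy $k\wedge m'\le r$, and let $\beta$ be in the span of $U$ with
\begin{align}
|x_i^\top\beta|\le N^{-\eps}\|U^\top x_i\|^2\qquad\text{for all }i. \label{eq:adm}
\end{align}
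Apply Theorem \ref{thm:hide} to the vectors $U^\top x_i$ and $b_i=x_i^\top\beta$, independently for each of the first $m'$ responses. Give the other responses zero coefficients and errors with density $\phi_\tau$. This yields two priors,
\[
\Theta^0=\Xi\qquad\text{and}\qquad\Theta^1=\Xi+\beta v^\top,\qquad\Xi=U[\xi_1\,\dots\,\xi_{m'}\ 0],
\]
where $v$ is the indicator of the first $m'$ responses. The two laws of the data are within $1/N$ in total variation. Both matrices have rank at most $r$. Except with negligible probability, all quantiles lie in $[-1,1]$, so that (A2) follows from Theorem \ref{thm:hide}(i), and $\|\Xi\|\le\sqrt{p+m}$ by Lemma \ref{lem:aux}(d).

Let $s=\sqrt{m'}\|\beta\|$. If $s\ge4\sqrt{p+m}$, then $\|\Theta^0\|\le s/4$ and $\|\Theta^1\|\ge3s/4$, and Lemma \ref{lem:aux}(e) forces an error of $s/4$. Together with the Gaussian term, this gives in all cases the lower bound
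\begin{align}
\max\{\sqrt{p+m},\,s\}/(4L^3). \label{eq:comb}
\end{align}

\emph{Three choices.} By (A3) and Lemma \ref{lem:aux}(d), a random orthonormal basis $a_1,\dots,a_p$ satisfies with positive probability
\begin{align}
\max_{i,k}|x_i^\top a_k|\le L\sqrt{c_0/n}, \label{eq:basis}
\end{align}
and also, if $r\ge L^2$, $\sum_{k\le r}(x_i^\top a_k)^2\ge r/(2c_0n)$ for all $i$. Fix such a basis. Each of the following choices satisfies \eqref{eq:adm}.
\begin{enumerate}
\item Take $U=I_p$, $m'=r$ and $\beta=N^{-2\eps}pn^{-1/2}a_1$. Then $s=N^{-2\eps}p\sqrt{r/n}$.
\item If $r\ge L^2$, take $U=[a_1\,\dots\,a_r]$, $m'=m$ and $\beta=N^{-2\eps}rn^{-1/2}a_1$. Then $s=N^{-2\eps}r\sqrt{m/n}$. If $r<L^2$, this value is below $\sqrt{p+m}$ anyway.
\item If each $x_i$ has one nonzero coordinate, let $U$ consist of the first $r$ coordinate vectors and take $m'=m$. Let $\beta$ equal $N^{-\eps}\sqrt{p/(c_0n)}$ in each of these coordinates. Then $s=N^{-\eps}\sqrt{rpm/(c_0n)}$.
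\end{enumerate}
The first two choices and \eqref{eq:comb} give (ii). For (iii), note that
\[
\nu_r\le\sqrt{(p+m)/n}+(p\sqrt r+\sqrt{rpm})/n .
\]
If $m\le c_0p$ or $p\le c_0r$, then $\sqrt{rpm}\le\sqrt{c_0}(p\sqrt r+r\sqrt m)$. The third choice covers the remaining case. \qed

\subsection{Proof of Theorem \ref{thm:factor}}\label{pf:factor}

\noindent\emph{Part (i).} Work on the event $\|\hat\Gamma-\Gamma\|\le L^{11}\nu_r$. Weyl's inequality gives $\hat r=\rank(\Gamma)$. Moreover,
\[
s\|(I-\hat P_\Phi)P_\Phi\|\le\|(I-\hat P_\Phi)\Gamma\|\le\|(I-\hat P_\Phi)\hat\Gamma\|+\|\hat\Gamma-\Gamma\|\le2L^{11}\nu_r .
\]
For projections of equal rank, $\|(I-\hat P_\Phi)P_\Phi\|=\|\hat P_\Phi-P_\Phi\|$. The loadings are treated by transposition.

\medskip
For the converses, use the basis in \eqref{eq:basis} and put
\[
U=[a_1\,\dots\,a_r],\qquad s_0=N^{-\eps/4}p\sqrt{r/n},\qquad\beta=s_0a_{r+1}/\sqrt r .
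\]
Then $|x_i^\top\beta|\le N^{-\eps/8}\ell_i/2$, so Theorem \ref{thm:hide} applies with exponent $\eps/8$. The conditions $m\le c_0p$ and $r\ge N^\eps n/p$ give
\[
\sqrt{p+m}=o(s_0),\qquad cN^{-\eps/4}\sqrt n\,\nu_r\le s_0\le N^{-\eps/4}\sqrt n\,\nu_r .
\]
Adding one known matrix to the coefficients under both priors does not change the total variation distance. Below, $\Xi$ is the $p\times r$ Gaussian matrix supplied by Theorem \ref{thm:hide}. Except with negligible probability it has norm $o(s_0)$ and contributes at most $1/2$ to each quantile.

\medskip
\noindent\emph{Part (ii).} For each $j\le r$, treat responses $j$ and $r+j$ as one regression with $2n\le N$ rows, in which each $x_i/\sqrt2$ appears twice. Hide the shift that equals $x_i^\top\beta$ on the first copy and $-x_i^\top\beta$ on the second. With $M=s_0U+\Xi$, the two priors are
\[
\Theta^0=[M,\ M,\ 0],\qquad\Theta^1=[M+\beta1_r^\top,\ M-\beta1_r^\top,\ 0].
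\]
Their nonzero singular values are those of $\sqrt2M$ and of $\sqrt2[M,\ s_0a_{r+1}]$. So the ranks are $r$ and $r+1$, and all nonzero singular values exceed $s_0\ge N^{-\eps}\sqrt n\,\nu_r$. The quantiles lie in $[-1,1]$, because $s_0L/\sqrt n\to0$ when $r\le(n/p)^2$. Lemma \ref{lem:aux}(e) completes the argument.

\medskip
\noindent\emph{Part (iii).} Let $s_1=\sqrt n\,s$, so that $s_0=o(s_1)$, and let $M=2s_1U+\Xi$. Hide the shift $x_i^\top\beta$ in each of the first $r$ responses:
\[
\Theta^0=[M,\ 0],\qquad\Theta^1=[M+\beta1_r^\top,\ 0].
\]
The quantiles lie in $[-1,1]$, because $sL\to0$. Both matrices have $r$ nonzero singular values, all in $[s_1,3s_1]$. Hence
\[
\|\Theta^\top a_{r+1}\|/(3s_1)\le\|P_\Phi a_{r+1}\|\le\|\Theta^\top a_{r+1}\|/s_1 .
\]
The norm $\|\Theta^\top a_{r+1}\|$ is $o(s_0)$ under the first prior and $(1+o(1))s_0$ under the second. So the projections under the two priors are at least $s_0/(4s_1)$ apart. Lemma \ref{lem:aux}(e) forces an error of $s_0/(8s_1)\ge N^{-\eps}\nu_r/s$. \qed

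\subsection{Proof of Theorem \ref{thm:contrast}}\label{pf:contrast}

\noindent\emph{Upper bounds.} Theorem \ref{thm:debias} with $\tilde q_i=0$ gives $\cR\le CL+L^8(\sum_i\ell_i^2)^{1/2}$.

Next let $w$ attain $\kappa$, and include $i$ in a set $J$ independently with probability $\pi_i=\min(1,L^2w_i)$. The matrix $\sum_{i\in J}(w_i/\pi_i)x_ix_i^\top$ has mean at least $I_p$. Its random summands have norm at most $L^{-2}$, and $w_i/\pi_i\le\kappa$ whenever $\pi_i>0$. By Lemma \ref{lem:aux}(a) and Markov's inequality, some $J$ satisfies
\[
\sum_{i\in J}x_ix_i^\top\succeq I_p/(2\kappa),\qquad\sum_{i\in J}\ell_i^2\le2L^2\kappa .
\]
Whitening on $J$ multiplies leverages by at most $2\kappa$ and errors by at most $\sqrt{2\kappa}$. The first bound, applied on $J$, gives $\cR\le CL^9\kappa^2$.

\medskip
\noindent\emph{Lower bound.} Let $\mathcal W=\{w\ge0:\max_iw_i+\sum_iw_i\ell_i^2\le1\}$. By homogeneity, $1/\kappa$ is the maximum over $\mathcal W$ of the smallest eigenvalue of $\sum_iw_ix_ix_i^\top$. The minimax theorem gives a matrix $Z\succeq0$ of trace one such that $z_i=x_i^\top Zx_i$ satisfies $\sum_iw_iz_i\le1/\kappa$ for all $w\in\mathcal W$.

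Let $J=\{i:z_i>2\ell_i^2/\kappa\}$, and take $w=\IF_J/(1+\sum_J\ell_i^2)$. Then
\[
\sum_Jz_i\le\frac1\kappa\Big(1+\sum_J\ell_i^2\Big)\le\frac1\kappa+\frac12\sum_Jz_i,
\]
so $\sum_Jz_i\le2/\kappa$.

We round $Z$ with random signs, as in Nemirovski, Roos and Terlaky (1999). If $Z=\sum_k\lambda_kv_kv_k^\top$ is the spectral decomposition, then $a=\sum_k\pm\sqrt{\lambda_k}v_k$ is a unit vector. By Hoeffding's inequality, some choice of signs gives $|x_i^\top a|\le L\sqrt{z_i}$ for all $i$. Put $\beta=n^{-\eps/2}\sqrt\kappa\,a$. Then
\[
|x_i^\top\beta|\le n^{-\eps/4}\ell_i\quad(i\notin J),\qquad\sum_{i\in J}(x_i^\top\beta)^2=o(1).
\]
Apply Theorem \ref{thm:hide} with exponent $\eps/4$ and $b_i=x_i^\top\beta\,\IF\{i\notin J\}$. Then translate the coordinates $i\in J$ of the second vector by $x_i^\top\beta$. A translation by $t$ of a density with Fisher information at most $2$ has squared Hellinger distance at most $t^2/2$. So this costs $o(1)$ in total variation.

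We have obtained priors $\theta=\xi$ and $\theta=\xi+\beta$ whose data laws are $o(1)$ apart. Except with negligible probability they lie in $\cP_1$, and $|a^\top\xi|\le1$. If $\|\beta\|\ge4$, Lemma \ref{lem:aux}(e) gives $\cR\ge\|\beta\|/12$. Otherwise, comparing $\theta=0$ with $\theta=a$ under Gaussian errors gives $\cR\ge c\ge c\|\beta\|/4$. In both cases $\cR\ge n^{-\eps}\sqrt\kappa$ for large $n$.

Under (A3), $\sum_i\ell_i^2\le c_0p^2/n$. Taking traces shows that every feasible $w$ has $\sum_iw_i\ell_i\ge p$, and hence $\kappa\ge1+p^2/(c_0n)$. This proves the last statement. \qed

\subsection{Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}\label{lem:aux}
\begin{enumerate}
\item[(a)] (Tropp, 2012, Theorem 1.1.) Let $M$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$. Then
\[
\P(\|M\|>6\|\E M\|+L^2R)\le k2^{-L^2}.
\]
If $\E M\succeq\mu I$, then $\P(M\not\succeq\mu I/2)\le ke^{-\mu/(8R)}$. Deterministic summands need not obey the norm bound, since they can be split into small pieces.
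\item[(b)] (Bobkov and Ledoux, 1997.) If $F$ is a function of independent standard Laplace variables that is $1$-Lipschitz in Euclidean norm, then $\P(|F-\E F|>t)\le Ce^{-ct}$, with absolute constants.
\item[(c)] (Wainwright, 2019, Theorem 3.26.) Let $Z=\sup_f\sum_if_i(Y_i)$ with independent $Y_i$. Suppose $f_i$ takes values in an interval of length $l_{i,f}$, and $\sup_f\sum_il_{i,f}^2\le v$. Then $\P(Z>\E Z+t)\le e^{-t^2/(4v)}$.
\item[(d)] (Wainwright, 2019; Dasgupta and Gupta, 2003.) A $k\times l$ standard Gaussian matrix has norm above $\sqrt k+\sqrt l+t$ with probability at most $e^{-t^2/2}$. If $u$ is uniform on the unit sphere of $\R^p$, then
\[
\P(|u_1|>t/\sqrt p)\le2e^{-t^2/2},\qquad\P\Big(\sum_{k\le r}u_k^2<\frac r{2p}\Big)\le e^{-r/12}.
\]
\item[(e)] (Tsybakov, 2009, Section 2.7.4.) Suppose two priors give mass $1-o(1)$ to two subsets of a model, and the induced laws of the data are $o(1)$ apart in total variation. Then every test between the subsets errs with probability at least $1/2-o(1)$ under some law in them. If the values of a target on the two subsets are at least $2s$ apart, every estimator errs by at least $s$ with probability at least $1/2-o(1)$ under some such law.
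\end{enumerate}
\end{lemma}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ando, T. and Bai, J. (2020). Quantile co-movement in financial markets: a panel quantile model with unobserved heterogeneity. \emph{Journal of the American Statistical Association} 115.

Arellano, M., Higgins, A. and Weidner, M. (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Belloni, A., Chen, M., Madrid Padilla, O. H. and Wang, Z. (2023). High-dimensional latent panel quantile regression with an application to asset pricing. \emph{Annals of Statistics} 51.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. \emph{Journal of Econometrics} 213.

Bobkov, S. and Ledoux, M. (1997). Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probability Theory and Related Fields} 107.

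Bourgain, J. and Tzafriri, L. (1987). Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel Journal of Mathematics} 57.

Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Annals of Statistics} 39.

Chao, S.-K., H\"ardle, W. K. and Yuan, M. (2021). Factorisable multitask quantile regression. \emph{Econometric Theory} 37. arXiv:1507.03833.

Chen, L., Dolado, J. J. and Gonzalo, J. (2021). Quantile factor models. \emph{Econometrica} 89.

Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures and Algorithms} 22.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19.

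Galvao, A. F., Gu, J. and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{Journal of Econometrics} 218.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. \emph{Journal of Econometrics} 232.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{Journal of Multivariate Analysis} 73.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 57.

Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Annals of Statistics} 17.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM Journal on Computing} 37.

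Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Annals of Statistics} 39.

Nemirovski, A., Roos, C. and Terlaky, T. (1999). On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Mathematical Programming} 86.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.

Tropp, J. A. (2008). Norms of random submatrices and sparse approximation. \emph{Comptes Rendus Math\'ematique} 346.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. \emph{Annals of Statistics} 47.

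Wainwright, M. J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.
\par\endgroup

\end{document}
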